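\documentclass{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\N}{\mathbb{N}}
\newcommand{\fs}{2^{<\omega}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\C}{\mathrm{C}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\Ck}{\mathrm{C}^{[k]}}
\newcommand{\remk}[1]{\medskip\noindent\textbf{Remark #1:} }

\title{How much semicomputability do Shen's axioms need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Shen characterized plain Kolmogorov complexity $\C$ by four axioms. Taveneaux showed that none of them can be deleted, and that the stability axiom cannot be restricted to total functions. We ask how far the axiom of upper semicomputability can be relaxed, and we allow approximations that oscillate $h(n)$ times on strings of length $n$, for a computable $h$. We prove that every solution of the new system is within $O(\log h(n))$ of $\C$. For $h=2^k$ with $k$ computable and non-decreasing, one solution is least up to $O(\log n)$: the complexity in which programs of length $\ell$ may read $k(\ell)$ bits of Chaitin's $\Omega$. Under mild growth conditions on $k$, it shows that $\log h$ is the right order of error. Two variants behave differently. With total stability, or with Kraft's inequality in place of counting, a bounded $h$ keeps the solutions above plain, respectively prefix-free, complexity up to a constant, but every non-decreasing unbounded $h$ lets them fall about $\log n$ below it.
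\end{abstract}

\section{Introduction}

Kolmogorov complexity is defined by means of a machine, but it can be recognized without one. Shen~\cite{She82} proved that plain complexity $\C$ is, up to an additive constant, the only function that is upper semicomputable, does not increase under partial computable maps, is bounded by the length, and takes a value at most $m$ on only $O(2^m)$ strings.

Taveneaux~\cite{Tav11} examined whether this system can be weakened. His main result on plain complexity is that the second axiom needs partial maps. For the first axiom he observes that it cannot be deleted, since complexity relative to the halting problem satisfies the other three. That example makes unlimited use of its oracle, which suggests a quantitative question: ``If a function satisfies the last three axioms and is \emph{almost} semicomputable, how far can it be from $\C$?''

We measure the failure of semicomputability by the number $h(n)$ of oscillations of a computable approximation on strings of length $n$. The usual proof of Shen's theorem enumerates the strings of value at most $m$, and it breaks down as soon as a string may leave this set. Nevertheless, we show in Section~\ref{sec:plain} that for every computable $h$ the axioms determine $\C$ up to $O(\log h(n))$ (Theorem~\ref{thm:main}). There is no further error term depending on the length, however slowly $h$ grows. We then identify the extreme solution. For $h=2^k$ with $k$ computable and non-decreasing, it is obtained, up to $O(\log n)$, by giving programs access to $k$ bits of $\Omega$ (Theorem~\ref{thm:omega}).

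The proof of Theorem~\ref{thm:main} uses partial functions, and we show that it has to. With total functions only, every computable non-decreasing unbounded $h$ admits a solution that falls about $\log n$ below $\C$ (Theorem~\ref{thm:total}). Taveneaux's example for total functions lies above $\C$, so partial functions are now needed for both inequalities. We also drop the two numerical axioms: a function with polynomially many oscillations that is invariant under one-to-one partial computable maps is a function of $\C$, up to a logarithmic term (Theorem~\ref{thm:inv}). In Section~\ref{sec:prefix} we show that the analogue of Theorem~\ref{thm:main} for Kraft's inequality and prefix-free complexity is false (Theorem~\ref{thm:prefix}).

Approximations with a constant number of oscillations form the hierarchy of Ambos-Spies, Merkle and Terwijn~\cite{AMT22}, who used it to study the normalized information distance. For our question the constant case is easy (Proposition~\ref{prop:bounded}), and the work lies in the unbounded case. The closest earlier result that we know is due to Figueira, Nies and Stephan~\cite{FNS08}. They show that if the jump of a set $X$ can be approximated within every computable, non-decreasing and unbounded bound on the number of changes, then $X$ is strongly jump traceable, which forces $\C^X$ to be very close to $\C$. Our functions need not come from an oracle, and we assume only one approximation, of the function itself.

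We identify strings with natural numbers and fix a computable bijective pairing $\langle\cdot,\cdot\rangle$. Logarithms are binary, and $O(\log n)$ means $O(\log(n+2))$. Implied constants may depend on the functions under discussion, but not on their arguments. An \emph{order} is a non-decreasing unbounded function $\N\to\N$. We list the partial computable functions as $\psi_1,\psi_2,\dots$, and all universal machines simulate other machines by adding a prefix to the program. We write $\K$ for prefix-free complexity and $\Omega$ for the halting probability of the universal prefix-free machine. The following facts can be found in~\cite{DH10}.
\begin{itemize}
\item[(F1)] Let $P:\fs\to\N\cup\{\infty\}$ be upper semicomputable. If $|\{x\mid P(x)\le m\}|=O(2^m)$ then $\C\le P+O(1)$. If $\sum_x2^{-P(x)}<\infty$ then $\K\le P+O(1)$.
\item[(F2)] $\C(x)-O(1)\le\K(x)\le\C(x)+\log|x|+O(\log\log|x|)$ for $|x|\ge2$, and $\max_{|x|=n}\K(x)=n+\K(n)+O(1)$.
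\item[(F3)] $\Omega$ is the limit of a computable non-decreasing sequence of dyadic rationals $\Omega_t$. Its first $j$ bits have prefix-free complexity at least $j-O(1)$, and they decide which prefix-free programs of length at most $j$ halt.
\end{itemize}

\section{Plain complexity}\label{sec:plain}

Shen's hypotheses on a function $\A:\fs\to\N$ are the following.
\begin{enumerate}
\item \emph{Semicomputability:} $\A$ is upper semicomputable.
\item \emph{Stability:} for each partial computable $f$ there is $c_f$ such that $\A(f(x))\le\A(x)+c_f$ whenever $f(x)$ is defined.
\item \emph{Explicit description:} $\A(x)\le|x|+O(1)$.
\item \emph{Counting:} there is $c\in\N$ such that $|\{x\mid\A(x)\le m\}|\le2^{m+c}$ for all $m$.
\end{enumerate}

\begin{theorem}[\cite{She82}, see also \cite{Tav11}]\label{thm:shen}
Hypotheses 2 and 3 imply $\A\le\C+O(1)$. Hypotheses 1 and 4 imply $\C\le\A+O(1)$.
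\end{theorem}

We call $\A$ \emph{stable} if it satisfies hypothesis~2, and \emph{totally stable} if it satisfies it for all total computable $f$. Here is our replacement for hypothesis~1.

\begin{definition}
Let $h:\N\to\N$ be computable, with $h\ge1$. The function $\A$ is \emph{$h$-approximable} if there is a total computable function $(x,t)\mapsto a_t(x)\in\N$ such that, for every $x$, the sequence $a_0(x),a_1(x),\dots$ converges to $\A(x)$ and can be cut into at most $h(|x|)$ consecutive blocks, each non-increasing or non-decreasing.
\end{definition}

We always cut greedily, starting a new block only when the next term would destroy monotonicity. This uses the least possible number of blocks. The number $\rho_t(x)\in\{1,\dots,h(|x|)\}$ of the block containing stage $t$ is then computable. A sequence with $H$ blocks crosses any threshold at most $2H$ times: at most once inside each block and once between consecutive blocks.

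Two blocks already destroy the second half of Theorem~\ref{thm:shen}. For each $n\ge1$, give the value $\lceil\log n\rceil$ to the first string of length $n$ with complexity at least $n$, and give every other string its length. This function is $2$-approximable and satisfies hypotheses 3 and~4, yet it falls $n-\lceil\log n\rceil$ below $\C$. A lower bound on $\A$ must therefore use stability, which we shall apply in the following form.

\begin{lemma}\label{lem:advice}
If $\A$ is stable and $F$ is partial computable, there is $L$ such that
$$\A(F(x,p))\le\A(x)+L(|p|+1)$$
whenever $F(x,p)$ is defined. The same holds if $\A$ is totally stable and $F$ is total.
\end{lemma}

\begin{proof}
We get from $x$ to $F(x,p)$ by $|p|+2$ applications of four fixed maps. The first pairs $x$ with the empty string, the next two append $0$ or $1$ to the second component of a pair, and the last is $F$.\qed
\end{proof}

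\subsection{Weakening semicomputability}

A constant $h$ is handled by a familiar device, which is to look at the largest level reached by infinitely many strings.

\begin{proposition}\label{prop:bounded}
If $\A$ is totally stable and $h$-approximable with $h$ bounded, then $\A$ is within $O(1)$ of an upper semicomputable function.
\end{proposition}

\begin{proof}
Let $r$ be the largest number such that infinitely many strings reach their $r$-th block. After deleting the finitely many that go further, they form an infinite computably enumerable (c.e.) set $Z$, on which we can compute the start of the last block. Let $Z^-$ be the c.e.\ set of those $z\in Z$ whose last block contains a strict decrease. Take an infinite decidable subset of $Z^-$ if $Z^-$ is infinite, and of $Z\setminus Z^-$ otherwise, and let $g$ list it in increasing order. Since $g$ has a total computable left inverse, $\A\circ g=\A+O(1)$.

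In the first case $\A\circ g$ is upper semicomputable. In the second it is lower semicomputable. If it were then unbounded, we could compute from each string $p$ a string $z$ with $\A(z)\ge2^{|p|}$, contrary to Lemma~\ref{lem:advice}. So in this case $\A=O(1)$.\qed
\end{proof}

When $h$ is an order, a string that has oscillated often may be very long and have most of its oscillations left, and this argument gives nothing. Our main result covers every $h$.

\begin{theorem}\label{thm:main}
Let $\A$ be $h$-approximable and satisfy hypotheses 2 and~4. Then
$$\C(x)\le\A(x)+O(\log h(|x|)).$$
If $\A$ also satisfies hypothesis~3, then $\C(x)-O(\log h(|x|))\le\A(x)\le\C(x)+O(1)$.
\end{theorem}

\begin{proof}
When a string $y$ receives a small value, we map it to a string $z$ that has a large value and has already oscillated often. If $y$ keeps its small value, stability forces $z$ to follow it down. For a suitable meaning of ``often'' there are enough such strings $z$, but few of them can move again. This bounds the number of strings $y$ whose small value is confirmed in this way.

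By passing to a computable subsequence of the stages, we may assume that
\begin{equation}\label{eq:count}
|\{y<t\mid a_t(y)\le m\}|\le2^{m+c}\qquad\text{for all $t$ and $m$.}
\end{equation}
Indeed, for the first $t$ strings this condition is decidable and holds at all late stages, and taking a subsequence does not increase the number of blocks.

\medskip\noindent\emph{The construction.}
It has integer parameters $H\ge1$ and $R\ge0$. Put
$$D=\{z\mid h(|z|)\le H\},\qquad W_r^t=\{z\in D\mid z<t,\ \rho_t(z)\ge r\},\qquad W_r=\bigcup_tW_r^t.$$
Thus $W_1=D$ and $W_{H+1}=\emptyset$. Let $N_m=2^{m+R+c+2}$. Let $M_r(t)$ be the largest $m\ge0$ with $|W_r^t|\ge N_m$, or $-1$ if there is none. It is non-decreasing in $t$.

For each $r\in\{1,\dots,H\}$ we run a separate process. It creates \emph{links} $y\to z$, with \emph{owner} $y$ and \emph{target} $z$. A link is active until it is cancelled. Stage $t$ has two steps.
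\begin{itemize}
\item[(a)] Cancel each active link whose owner $y$ has begun a new block since the link was created, or satisfies $a_t(y)>M_r(t)$.
\item[(b)] Consider in turn each $y\in D$ with $y<t$ and $a_t(y)\le M_r(t)$ that has not yet been given a link during its current block. Create a link $y\to z$, where $z$ is the least element of $W_r^t$ that satisfies $a_t(z)>M_r(t)+R$ and is not the target of an active link.
\end{itemize}
The string $z$ in (b) exists. Write $M=M_r(t)\ge0$. The active links have distinct owners, all of current value at most $M$, so by \eqref{eq:count} there are at most $2^{M+c}$ of them. At most $2^{M+R+c}$ elements of $W_r^t$ have current value at most $M+R$. These two numbers add up to less than $N_M\le|W_r^t|$.

The target given to $y$ during its $j$-th block is a partial computable function of $y$ and $(H,R,r,j)$, where $r,j\le H$. By Lemma~\ref{lem:advice}, every link satisfies $\A(z)\le\A(y)+O(\log H+\log R)$, with a constant independent of all parameters. We now set $R=L'\lceil\log(H+2)\rceil$, with a constant $L'$ so large that
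\begin{equation}\label{eq:link}
\A(z)\le\A(y)+R\qquad\text{for every link $y\to z$.}
\end{equation}

\noindent\emph{Covering the strings of value $m$.}
Fix $x$, and let $H=h(|x|)$ and $m=\A(x)$. Suppose first that $|D|\ge N_m$. Let $r$ be the largest number with $|W_r|\ge N_m$, and let $t^*$ be the first stage with $M_r(t^*)\ge m$. From now on we consider only process~$r$. Call a link $y\to z$ \emph{confirmed} if it is created at a stage $s\ge t^*$ and is still active at the end of some stage $t$ with $a_t(z)\le m+R$. Let
$$X=\{y<t^*\mid a_{t^*}(y)\le m\}\ \cup\ \{y\mid y\text{ owns a confirmed link}\}.$$

We claim that $x\in X$. At all late stages $a_t(x)=m\le M_r(t)$, so $x$ is given a link at some stage $s$ of its last block. For $t\ge s$ the value $a_t(x)$ lies between $a_s(x)$ and $m$. If $s<t^*$, then $a_s(x)\le M_r(s)<m$, so $a_{t^*}(x)\le m$ and $x$ is in the first part of $X$. If $s\ge t^*$, then for all $t\ge s$ we have
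$$a_t(x)\le\max(a_s(x),m)\le M_r(s)\le M_r(t).$$
So the link is never cancelled, and by \eqref{eq:link} it is confirmed.

\medskip\noindent\emph{Counting the confirmed links.}
The target $z$ of a confirmed link has value greater than $m+R$ when the link is created. Hence there is a later stage $u$, at the end of which the link is still active, such that
$$a_{u-1}(z)>m+R\ge a_u(z)\qquad\text{and}\qquad\rho_{u-1}(z)\ge r.$$
Simultaneously active links have distinct targets, so distinct confirmed links give distinct pairs $(z,u)$. There are two kinds of pairs.
\begin{itemize}
\item[\textbullet] $z\in W_{r+1}$. By the choice of $r$ there are fewer than $N_m$ such $z$, and each occurs in at most $2H$ pairs.
\item[\textbullet] $z\notin W_{r+1}$. Then $u-1$ and $u$ lie in the last block of $z$, which must be non-increasing. So $z$ occurs in only one pair, and $\A(z)\le m+R$. There are at most $2^{m+R+c}$ such $z$.
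\end{itemize}
Together with \eqref{eq:count}, this gives $|X|\le2^{m+c}+2HN_m+2^{m+R+c}\le3HN_m$.

If $|D|<N_m$, put $r=0$ and $X=D$. In both cases $X$ contains $x$, has at most $3HN_m$ elements, and can be enumerated from $H$, $r$ and $m$. We describe $x$ by self-delimiting codes of $H$ and $r$, followed by its rank in this enumeration written with exactly $m+R+c+4+\lceil\log H\rceil$ bits. The decoder recovers $m$ from the length of this last part. Hence $\C(x)\le m+O(\log H)$. The upper bound on $\A$ comes from Theorem~\ref{thm:shen}.\qed
\end{proof}

\remk{1} Suppose that $\A(x)$ can be computed with at most $q(|x|)$ adaptive queries to the halting problem, where $q$ is computable. Run this computation on the finite approximations to the halting problem, keeping only the runs that halt within the query bound. The list of answers can only increase lexicographically, so $\A$ is $2^q$-approximable. Under hypotheses 2 and~4 we get $\C(x)\le\A(x)+O(q(|x|)+1)$. Thus each query buys only a constant number of bits.

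\remk{2} The proof is uniform in an extra parameter. Taveneaux's system for a conditional complexity $\mathrm{B}(x|y)$ \cite[Remark~2]{Tav11}, with constants independent of $y$, includes the axiom $\mathrm{B}(\langle x,y\rangle|y)\le\mathrm{B}(x|y)+O(1)$. This allows the function $F$ of Lemma~\ref{lem:advice} to depend on $y$. So with $h(|x|)$ blocks in place of semicomputability, that system determines $\C(x|y)$ up to $O(\log h(|x|))$.

\subsection{The least solution}

How can oscillations best be used? Let $k:\N\to\N$ be computable and non-decreasing. Say that $p$ is a \emph{$k$-program} for $x$ if the universal oracle machine, on input $p$ and with oracle $\Omega$, outputs $x$ and reads only bits among the first $k(|p|)$ of the oracle. Define
$$\Ck(x)=\min\bigl(|x|,\ \min\{|p|\mid p\text{ is a $k$-program for }x\}\bigr).$$

\begin{theorem}\label{thm:omega}
Let $k$ be computable and non-decreasing, and let $h=2^k$.
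\begin{itemize}
\item[(i)] $\Ck$ is $h$-approximable and satisfies hypotheses 2, 3 and 4.
\item[(ii)] If $\A$ is $h$-approximable, totally stable and satisfies hypothesis~4, then
$$\Ck(x)\le\A(x)+O(\log|x|).$$
In particular, $\C(x)\le\A(x)+\log h(|x|)+O(\log|x|)$.
\item[(iii)] Suppose that $k$ is unbounded, that $k(n)\le n$, and that $k(2n)=O(k(n))$ for large $n$. Then for some $\varepsilon>0$ there are infinitely many $x$ with
$$\C(x)-\Ck(x)\ge\varepsilon\log h(|x|).$$
\end{itemize}
\end{theorem}

For example, Theorem~\ref{thm:main} is sharp up to a constant factor when $h(n)$ grows like $\log^*n$, $n$ or $2^{\sqrt n}$. For the proof we need to cover an oscillating set by an enumerable one. The \emph{density} of $T\subseteq\{0,1\}^\ell$ is $|T|/2^\ell$.

\begin{lemma}\label{lem:epoch}
Let $S_t\subseteq\{0,1\}^\ell$ be a computable sequence of sets converging to a set $S$ of density at most $1/4$, in which each string enters or leaves at most $2H$ times. Uniformly in the sequence, we can cut time into at most $8H$ \emph{epochs} and enumerate in each epoch a set of density at most $1/2$, so that the set of the last epoch contains~$S$.
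\end{lemma}

\begin{proof}
Ignore the stages at which $S_t$ has density greater than $1/4$. During an epoch, enumerate the union of the sets $S_t$. When the next $S_t$ would push the density of the union above $1/2$, start a new epoch with this $S_t$. Between the starts of two consecutive epochs more than $2^\ell/4$ strings enter. There are at most $2H2^\ell$ entries in all, so fewer than $8H$ epochs come to an end.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:omega}]
(i) Hypotheses 3 and 4 are clear. From a $k$-program for $x$, or from $x$ itself, we get a program for $f(x)$ by adding a fixed prefix. It is a $k$-program because $k$ is non-decreasing, so $\Ck$ is stable. To approximate $\Ck(x)$ at stage $t$, use the oracle $\Omega_t$ and run the programs shorter than $x$ for $t$ steps. This approximation is non-increasing as long as the first $k(|x|)$ bits of $\Omega_t$ do not change, and they change fewer than $2^{k(|x|)}$ times.

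(ii) We use a disperser, in the spirit of Muchnik's theorem on conditional codes~\cite{Muc02}. For all $n$ and $\ell$ there is a map
$$G_{n,\ell}:\{0,1\}^n\times\{1,\dots,n+2\}\to\{0,1\}^\ell$$
such that, for every $T$ of density at most $1/2$, fewer than $2^\ell$ strings $y$ have all their values $G_{n,\ell}(y,i)$ in $T$. Indeed, by a union bound over $T$ and over sets of $2^\ell$ strings $y$, a random map fails with probability at most $2^{2^\ell}2^{n2^\ell}2^{-(n+2)2^\ell}<1$. We take the first such map, found by exhaustive search. By Lemma~\ref{lem:advice} there is $R=O(\log n)$, computable from $n$, such that $\A(G_{n,\ell}(y,i))\le\A(y)+R$ for all $\ell\le n$ and all $y$ and $i$.

Let $n=|x|$, $m=\A(x)$ and $\ell=m+R+c+2$. If $\ell>n$ we are done, since $\Ck(x)\le n$. Otherwise the set $S=\{z\in\{0,1\}^\ell\mid\A(z)\le m+R\}$ has density at most $1/4$ and contains every $G_{n,\ell}(x,i)$. Apply Lemma~\ref{lem:epoch} to its approximations, with $H=2^{k(\ell)}$, and let $T$ be the set of the last epoch.

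The event ``epoch $e$ starts'' is the halting of a prefix-free program of length $k(\ell)+O(\log n)$, which contains $n$ and $m$ followed by $e-1$ in exactly $k(\ell)+3$ bits. By (F3), the number of the last epoch can be computed from $n$, $m$ and the first $k(\ell)+O(\log n)$ bits of $\Omega$. We can then enumerate $T$, and hence the strings $y$ that have all their values in $T$. There are fewer than $2^\ell$ of these, and $x$ is one of them.

So consider the program that contains $n$, $m$, the $O(\log n)$ required bits of $\Omega$ after the first $k(\ell)$, and the $\ell$-bit rank of $x$. Its length is at least $\ell$, so it may read the first $k(\ell)$ bits from the oracle. Hence $\Ck(x)\le m+O(\log n)$. The last assertion of (ii) follows by writing $n$ and the first $k(n)$ bits of $\Omega$ in front of a $k$-program shorter than $x$.

(iii) Let $j$ be a large value of $k$, and let $\ell\ge j$ be least with $k(\ell)=j$. Let $\sigma$ consist of the first $j$ bits of $\Omega$. For every $u\in\{0,1\}^\ell$ we have $\Ck(\sigma u)\le\ell+O(1)$. Now consider the strings $\sigma'\in\{0,1\}^j$ such that $\C(\sigma'u)<\ell+\lceil j/2\rceil$ for all $u\in\{0,1\}^\ell$. There are at most $2^{\lceil j/2\rceil}$ of them and they can be enumerated from $j$, so they satisfy $\K(\sigma')\le j/2+O(\log j)$. By (F3), $\sigma$ is not among them. Hence some $x=\sigma u$ has $\C(x)-\Ck(x)\ge j/2-O(1)$, while $k(|x|)\le k(2\ell)=O(j)$.\qed
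\end{proof}

\subsection{Restricting stability to total functions}

Let $\A$ be totally stable, $h$-approximable and satisfy hypothesis~4. If $h$ is bounded, then $\C\le\A+O(1)$ by Proposition~\ref{prop:bounded} and (F1). If $h$ is bounded by a polynomial, then $\C(x)\le\A(x)+O(\log|x|)$ by Theorem~\ref{thm:omega}. In view of Theorem~\ref{thm:main}, one might expect intermediate errors for slowly growing orders. In fact the error jumps at once.

\begin{theorem}\label{thm:total}
For every computable order $h\ge1$ there is an $h$-approximable, totally stable function $\A\le\C$ that satisfies hypotheses 3 and~4, and such that for infinitely many $x$,
$$\C(x)-\A(x)\ge\log|x|-O(\log\log|x|).$$
\end{theorem}

\begin{proof}
We borrow two devices from Taveneaux's counterexample: a composition is charged the sum of its indices, and it is used only after it has converged on all inputs of the relevant length. A \emph{chain} is a finite sequence $\tau=(e_1,\dots,e_j)$ of positive integers. It has weight $w(\tau)=e_1+\dots+e_j$ and computes $\varphi_\tau=\psi_{e_j}\circ\dots\circ\psi_{e_1}$. The empty chain computes the identity. There are $2^w$ chains of weight at most~$w$.

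We also use the sunflower lemma~\cite{ER60}: among more than $q!\,(p-1)^q$ distinct sets of size at most $q$, there are $p$ whose pairwise intersections are all equal. This common intersection is the \emph{kernel}, and the rest of each set is its \emph{petal}.

Choose an infinite decidable set $I$ of positive integers with $1+|I\cap[0,n]|\le h(n)$ for all $n$. For each $s\in I$ we run a process with $q=2^s$ and $n_s=8sq$. It looks for a string of length $n_s$ and complexity at least $3s$, in order to give it the value $2s$. For this process, a chain is \emph{valid} if $\varphi_\tau$ is defined on all strings of length $n_s$, and \emph{short} if $w(\tau)\le s$. We enumerate the set $V$ of valid short chains, beginning with the empty one. Each new element of $V$ starts a new \emph{phase}, so there are at most $q$ phases.

At the start of a phase put $N(y)=\{\varphi_\tau(y)\mid\tau\in V\}$ for $|y|=n_s$. We select $q^3$ \emph{candidates} $y$ whose sets $N(y)$ form a sunflower, with petals disjoint from all sets selected in earlier phases. To see that this is possible, note that $y\in N(y)$ and $|N(y)|\le q$. So there are at least $2^{n_s}/q=q^{8q-1}>q!\,q^{6q}$ distinct sets $N(y)$, and among them a sunflower with $q^6$ members. The earlier sets contain at most $q\cdot q^3\cdot q=q^5$ strings, so at least $q^6-q^5\ge q^3$ petals avoid them.

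The \emph{current} candidate is the first candidate of the present phase that has not been seen to have complexity below $3s$. There always is one, because fewer than $q^3$ strings have complexity below $3s$. It settles on a string $y_s$ with $\C(y_s)\ge3s$. The process issues three kinds of bounds.
\begin{itemize}
\item[\textbullet] At the start of each phase, the strings of the kernel get the permanent bound~$2s$.
\item[\textbullet] For each candidate $y$ of any phase and each valid $\tau$ that is not short, $\varphi_\tau(y)$ eventually gets the permanent bound $2s+5w(\tau)$.
\item[\textbullet] For the current candidate $y$ and each $\tau\in V$, the string $\varphi_\tau(y)$ has the temporary bound $2s+5w(\tau)$. It is withdrawn when the candidate or the phase changes.
\end{itemize}
Let $a_t(x)$ be the minimum of $|x|$, of a non-increasing approximation to $\C(x)$, and of all bounds on $x$ in force at stage $t$. Let $\A(x)$ be its limit.

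The value $a_t(x)$ can increase only when a process $s\le|x|$ withdraws a temporary bound and $x$ lies in the corresponding petal, since strings of the kernel keep the bound $2s$. All petals selected by one process are disjoint, so each process causes at most one increase. Hence the limit exists and $\A$ is $h$-approximable. Hypothesis~3 and $\A\le\C$ are immediate.

Let $P(x)$ be the least permanent bound on $x$, or $\infty$ if there is none. Process $s$ issues at most $q^2=2^{2s}$ bounds of the first kind. Over all processes, chains of weight $w$ give at most $\sum_{s<w}2^{4s}2^w\le2^{5w}$ bounds of the second kind, each at least $5w$. So $|\{x\mid P(x)\le m\}|=O(2^m)$, and $\C\le P+O(1)$ by (F1). Process $s$ ends with at most $2^s$ temporary bounds, each at least $2s$. Therefore $\A$ satisfies hypothesis~4.

Now let $\psi_e$ be total. If $\A(x)$ equals $|x|$, $\C(x)$ or $P(x)$, then
$$\A(\psi_e(x))\le\C(\psi_e(x))\le\C(x)+O(1)\le\A(x)+O(1).$$
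Otherwise $x=\varphi_\tau(y_s)$ and $\A(x)=2s+5w(\tau)$ for some $s$ and some valid $\tau$. Appending $e$ to $\tau$ gives a valid chain, so $\A(\psi_e(x))\le\A(x)+5e$ by a bound of the second or third kind. Thus $\A$ is totally stable.

Finally, $\C(y_s)-\A(y_s)\ge s$ and $|y_s|=8s2^s$.\qed
\end{proof}

\subsection{Dropping the numerical hypotheses}

The examples by which Taveneaux shows that hypotheses 3 and~4 are needed are $2\C$ and $0$. Both are functions of $\C$. We show that, up to a logarithmic term, there is no other kind of example. This remains true with polynomially many oscillations, and with stability required only for lossless recodings.

\begin{theorem}\label{thm:inv}
Let $\A$ be $h$-approximable and satisfy hypothesis~2 for all one-to-one partial computable functions. Let $\mu(n)$ be a median value of $\A$ on $\{0,1\}^n$. Then for every $x$, with $n=\C(x)$,
$$|\A(x)-\mu(n)|=O(\log n+\log h(n)).$$
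\end{theorem}

\begin{proof}
We first show that
\begin{equation}\label{eq:lip}
|\A(x)-\A(y)|=O(\C(x|y)+\C(y|x)+1).
\end{equation}
Consider the map $\langle x,p,q\rangle\mapsto\langle y,p,q\rangle$, defined when the program $p$ transforms $x$ into $y$ and the program $q$ transforms $y$ into $x$. It is one-to-one. So are the maps that build $\langle x,p,q\rangle$ from $x$ one bit at a time, and so are their inverses. Composing these maps as in Lemma~\ref{lem:advice} gives \eqref{eq:lip}. In particular $\mu(n)=O(n+1)$.

Next we recall the standard random construction of small-bias sets (see \cite{AR94}). Let $s\ge2$ and $d=2^{s+1}(n+2)$. By Hoeffding's inequality and a union bound, there are $r_1,\dots,r_d\in\{0,1\}^n$ on which every non-trivial character of the group $(\{0,1\}^n,\oplus)$ has average at most $2^{-s/2}$ in absolute value. We find them by search from $n$ and $s$. For $T\subseteq\{0,1\}^n$ put
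$$T^\circ=\{y\mid y\oplus r_i\in T\text{ for all }i\}.$$
By Parseval's identity, the proportion of $i$ with $y\oplus r_i\in T$ has variance at most $2^{-s}/4$ for a uniformly random $y$. So by Chebyshev's inequality, if $T$ has density at most $1/2$, then $T^\circ$ has density at most $2^{-s}$.

By \eqref{eq:lip} there is $R=O(s+\log n)$, computable from $n$ and $s$, such that $|\A(y\oplus r_i)-\A(y)|\le R$ for all $y$ and $i$. Let $S_j=\{y\in\{0,1\}^n\mid\A(y)<\mu(n)-jR\}$. Then $S_{j+1}\subseteq S_j^\circ$. Since $S_0$ has density at most $1/2$, the set $S_1$ has density at most $1/4$. Lemma~\ref{lem:epoch} gives a set $T\supseteq S_1$ of density at most $1/2$ that can be enumerated from $n$, $s$, $\mu(n)$ and an epoch number at most $8h(n)$. Since $S_2\subseteq T^\circ$, every $y\in S_2$ satisfies
$$\C(y)\le n-s+O(\log n+\log s+\log h(n)).$$
The symmetric argument gives the same bound when $\A(y)>\mu(n)+2R$.

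Let $p$ be the first program of length $n$ found to output $x$. Then $\C(p)\ge n-O(1)$, and $|\A(x)-\A(p)|=O(\log n)$ by \eqref{eq:lip}. Take for $s$ a sufficiently large constant multiple of $\lceil\log(n+2)+\log h(n)\rceil$. Then $p$ violates the last displayed bound, so $|\A(p)-\mu(n)|\le2R=O(\log n+\log h(n))$.\qed
\end{proof}

\section{Prefix complexity}\label{sec:prefix}

For prefix-free complexity, the counterpart of the counting hypothesis is Kraft's inequality $\sum_x2^{-\A(x)}<\infty$. By (F1), it implies $\K\le\A+O(1)$ for upper semicomputable $\A$. One may ask whether stability protects this implication against oscillations, as it does for $\C$. It does so for bounded $h$, but not for any computable order.

\begin{theorem}\label{thm:prefix}
Consider the stable, $h$-approximable functions $\A$ with $\sum_x2^{-\A(x)}<\infty$.
\begin{itemize}
\item[(i)] If $h$ is bounded, they all satisfy $\K\le\A+O(1)$.
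\item[(ii)] They all satisfy $\K(x)-\A(x)\le\log|x|+O(\log\log|x|+\log h(|x|))$ for $|x|\ge2$.
\item[(iii)] If $h\ge1$ is a computable order, one of them satisfies $\A\le\K$ and, for infinitely many $x$,
$$\K(x)-\A(x)\ge\log|x|-O(\log\log|x|).$$
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from Proposition~\ref{prop:bounded} and (F1). Kraft's inequality implies hypothesis~4, so (ii) follows from Theorem~\ref{thm:main} and (F2).

For (iii), let $I$ be an infinite decidable set of positive integers, to be chosen below. For $s\in I$, let $n_s$ be the least $n\in[2^s,2^{s+1})$ with $\C(n)\ge s$. Define
$$T_s(x)=\max(n_s,\,2\C(x)-n_s)+2\lceil\log s\rceil,\qquad\A(x)=\min\Bigl(\K(x),\ \min_{s\in I}T_s(x)\Bigr).$$
If $\C(f(x))\le\C(x)+c_f$ with $c_f\ge0$, then $T_s(f(x))\le T_s(x)+2c_f$ for every $s$. Since $\K$ is stable, so is $\A$. At most $2^v$ strings have plain complexity $v$, and $\max(n_s,2v-n_s)=v+|v-n_s|$. Hence $\sum_x2^{-T_s(x)}\le3/s^2$, and $\A$ satisfies Kraft's inequality. By (F2), some $x$ of length $n_s$ has $\K(x)\ge n_s+s-O(1)$, whereas $\A(x)\le n_s+2\log s+O(1)$. This is the required gap.

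It remains to count blocks. Take computable non-increasing approximations $\C_t$ and $\K_t$, with $\K_t(x)\le2|x|+d$ for a constant $d$. Use them in the definitions above to obtain $n_{s,t}$, $T_{s,t}(x)$ and $a_t(x)$. Only the indices $s\in I$ with $2^s\le2|x|+d$ can affect $a_t(x)$. Let $b$ be their number.

The sequence $n_{s,t}$ is non-decreasing in $t$. So $T_{s,t}(x)$ is non-increasing before the first stage at which $n_{s,t}\ge\C_t(x)$, and non-decreasing from that stage on. These stages cut time into an initial interval and at most $b$ further intervals. On the initial interval $a_t(x)$ is non-increasing. On each of the others it is the minimum of a non-decreasing and a non-increasing sequence, so it has at most two blocks. This makes at most $2b+1$ blocks. Since $h$ is a computable order, we can choose $I$ so sparse that $2b+1\le h(|x|)$ for all $x$.\qed
\end{proof}

Theorem~\ref{thm:prefix} uses only stability and Kraft's inequality. Taveneaux's list of properties of $\K$ also contains the bound $\A(x)\le|x|+\A(|x|)+O(1)$ and a counting condition for each length. We leave open whether, for an order $h$, adding these two conditions restores the inequality $\K(x)\le\A(x)+O(\log h(|x|))$.

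\end{document}
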